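\documentclass[twoside]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RPF}{\mathrm{RPF}}
\newcommand{\RPD}{\mathrm{RPD}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\up}{\triangleright}

\begin{document}
\parindent=0in
\parskip=10pt

\title{Relative Probability on Infinite Outcome Spaces\\
\large When the Space of All Relative Probabilities Is a Cube}
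\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sklar proved that the totally comparable relative probability functions on a finite set form a compact space. Work on conditional probability identifies that space as a ball. We determine how far this description extends to infinite sets. With at most \(\aleph_1\) outcomes the space is a cube, and we give explicit coordinates for it. With \(\aleph_2\) or more outcomes it is not even contractible. We then treat finitely additive relative probability on an arbitrary ring of events and find exactly when the space is a cube. For a Boolean algebra, this happens if and only if the algebra is projective and has at most \(\aleph_1\) elements. On an infinite \(\sigma\)-algebra the space is never path-connected.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

What shape is formed by all the ways of assigning odds to a set of outcomes?

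For absolute probability, part of the answer is immediate. Any two distributions can be mixed, so the space is convex, and it can be shrunk continuously to a point however many outcomes there are.

Relative probability records the odds between every two outcomes, including outcomes of probability zero. Suppose that \(a\) is infinitely more likely than \(b\), and that \(b\) is twice as likely as \(c\). Mixing in any amount of the uniform distribution makes \(b\) and \(c\) equally likely at once. Mixing is therefore discontinuous, and the shape of the space has to be found by other means. On a finite set it still turns out to be a ball. We show that this good behavior lasts through two infinite cardinalities and then stops.

\subsection{Previous Work and Goals}

Relative probability grew out of the conditional probability spaces of R\'enyi \cite{renyi}. It was used in game theory by Kohlberg and Reny \cite{kohlberg}. Finitely additive versions appear as the full conditional probabilities of Dubins \cite{dubins} and the rates of exchange of Armstrong and Sudderth \cite{armstrong}.

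Our starting point is the final theorem of Sklar \cite{sklar}, that the space \(\RPF(K)\) of totally comparable relative probability functions on \(K\) outcomes is closed under limits and compact. That paper asks for a low-dimensional embedding and for an extension to infinite spaces, with finite additivity and fair countable lotteries in mind.

For finite \(K\), more is known in the language of conditional systems. McLennan \cite{mclennan} proved that the space is a ball; see also \cite{monderer,vieille}. Mat\'u\v{s} \cite{matus} gave an explicit homeomorphism onto the permutohedron, and Morton \cite{morton} extended it to other finite families of conditioning events. These are the strongest results we know of on the shape of the space, and we claim no novelty for the finite case. The closest infinite result concerns absolute probability. Ditor and Haydon \cite{ditor} proved that the probability measures on a compact space form an absolute retract exactly when that space is a Dugundji space of weight at most \(\aleph_1\). Their spaces are convex, so they stay contractible past this threshold.

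This work has four goals.

First, we give an explicit homeomorphism between \(\RPF(\Omega)\) and a cube whenever \(\Omega\) has at most \(\aleph_1\) outcomes.

Second, we pass from outcomes to events. The space is a cube whenever the events can be built up through a chain of countable, relatively complete subrings. In particular, every countably infinite ring of events gives the Hilbert cube.

Third, we prove two obstructions that have no counterpart in absolute probability. With \(\aleph_2\) or more outcomes or events, the space is never contractible. On an infinite \(\sigma\)-algebra, it is not even path-connected.

Finally, we combine these results in theorem \ref{thm:main}, which shows that the chain condition is necessary as well as sufficient. No set-theoretic assumption beyond ZFC is used.

\section{Preliminaries}

\subsection{Magnitudes, Outcomes and Events}

We keep the notation of \cite{sklar}. The \textit{magnitude space} is \(\M=[0,\infty]\), with \(0^{-1}=\infty\) and \(\infty^{-1}=0\). The product of \(0\) and \(\infty\) is the wildcard \(\ast\), and \(x:\cong y\) means that \(x=y\) or \(y=\ast\). The map \(\theta(x)=x/(1+x)\), with \(\theta(\infty)=1\), is an increasing homeomorphism from \(\M\) to \([0,1]\). It satisfies \(\theta(x)+\theta(x^{-1})=1\).

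\begin{definition}
For any set \(\Omega\), let \(\RPF(\Omega)\) be the set of functions \(P:\Omega\times\Omega\to\M\) that obey the identity, inverse and composition axioms:
\[P(h,h)=1,\qquad P(h_1,h_2)=P(h_2,h_1)^{-1},\qquad P(h_1,h_3):\cong P(h_1,h_2)\cdot P(h_2,h_3).\]
\end{definition}

These functions never take the value \(\ast\), so they are the totally comparable ones of \cite{sklar}.

A \textit{ring} of events is a non-empty family \(\cF\) of subsets of \(\Omega\) that is closed under unions and differences of two sets. It is an \textit{algebra} if \(\Omega\in\cF\). We write \(\cF^+\) for the non-empty events. The \textit{atoms} of a finite ring are its minimal non-empty members.

\begin{definition}
A \textit{relative probability distribution} on \(\cF\) is a function \(P\in\RPF(\cF^+)\) such that
\[P(e\cup f,g)=P(e,g)+P(f,g)\]
for all \(e,f,g\in\cF^+\) with \(e\) and \(f\) disjoint. The set of these is \(\RPD(\cF)\).
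\end{definition}

It follows that \(P(e,g)\) is non-decreasing in \(e\) and non-increasing in \(g\). The values \(P(e,g)\) for \(e\subseteq g\), with \(0\) for the empty event, form a finitely additive probability conditional on \(g\). We write \(P|\cA\) for the restriction of \(P\) to a subring \(\cA\).

A \textit{positive measure} is a finitely additive \(\mu:\cF\to[0,\infty)\) that is non-zero on every non-empty event. It defines the distribution \([\mu](e,f)=\mu(e)/\mu(f)\). In the same way, positive weights \(w\) on \(\Omega\) define \([w]\in\RPF(\Omega)\).

\subsection{Topology}

Both spaces carry the topology of pointwise convergence. Sklar's compactness argument carries over directly.

\begin{lemma}
\(\RPF(\Omega)\) and \(\RPD(\cF)\) are compact Hausdorff spaces.
\end{lemma}

\begin{proof}
Addition and inversion are continuous on \(\M\). Multiplication is continuous away from \((0,\infty)\) and \((\infty,0)\), and at those two points composition imposes no constraint. So every axiom defines a closed subset of a power of the compact space \(\M\).
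\end{proof}

A \textit{cube} is a space homeomorphic to \([0,1]^\kappa\) for some cardinal \(\kappa\). An \textit{absolute retract} is a compact Hausdorff space that is a retract of every compact Hausdorff space containing it. Cubes are absolute retracts by the Tietze theorem. Absolute retracts are retracts of cubes, so they are contractible.

\begin{lemma}\label{lem:depend}
Let \(X\subseteq\M^I\) be closed, let \(T\) be compact, and let \(\varphi:X\times T\to\mathbb{R}\) be continuous. For each \(\epsilon>0\) there is a finite \(I_0\subseteq I\) such that \(|\varphi(x,t)-\varphi(x',t)|<\epsilon\) for all \(t\) whenever \(x\) and \(x'\) agree on \(I_0\). Hence \(\varphi\) depends on only countably many coordinates of \(x\).
\end{lemma}

\begin{proof}
The triples \((x,x',t)\) that violate the claim for \(I_0\) form a compact set. These sets shrink as \(I_0\) grows and have empty intersection, so one of them is empty. For the last statement, take the union of the finite sets for \(\epsilon=1,\frac12,\frac13,\dots\)
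\end{proof}

\subsection{Approximation and Extension}

The next two lemmas are familiar for conditional probabilities \cite{myerson,dubins}. We include proofs for rings.

\begin{lemma}\label{lem:finite}
\begin{enumerate}[(i)]
\item The functions \([w]\) are dense in \(\RPF(\Omega)\).
\item If \(\cF\) is finite with \(K\) atoms, then restriction to the atoms is a homeomorphism from \(\RPD(\cF)\) to \(\RPF(K)\), and the positive measures are dense in \(\RPD(\cF)\).
\item If \(\Fin(\Omega)\) is the ring of finite subsets of \(\Omega\), then \(\RPD(\Fin(\Omega))\) is homeomorphic to \(\RPF(\Omega)\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) we may assume that \(\Omega\) is finite. By composition, the relation \(0<P(h,h')<\infty\) divides \(\Omega\) into classes \(C_0,\dots,C_m\), which can be ordered so that \(P(h,h')=\infty\) whenever \(h\in C_i\), \(h'\in C_j\) and \(i<j\). These are the possibility classes of \cite{sklar}. Pick \(r_i\in C_i\) and put \(w_\epsilon(h)=\epsilon^iP(h,r_i)\) on \(C_i\). Then \([w_\epsilon]\to P\) as \(\epsilon\to0\).

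For (ii), additivity and the inverse axiom give
\[P(e,f)=\sum_{h\subseteq e}\Big(\sum_{h'\subseteq f}P(h',h)\Big)^{-1},\]
where \(h\) and \(h'\) run over atoms. So restriction to atoms is injective. Its image is compact and contains every \([w]\), so it is onto by (i), and both claims follow. Applying (ii) to each finite subset of \(\Omega\) gives (iii).
\end{proof}

\begin{lemma}\label{lem:extend}
\begin{enumerate}[(i)]
\item If \(\cF\) is countable, then the positive measures are dense in \(\RPD(\cF)\).
\item For any rings \(\cA\subseteq\cF\), the restriction \(\RPD(\cF)\to\RPD(\cA)\) is onto. In particular, \(\RPD(\cF)\) is not empty.
\end{enumerate}
\end{lemma}

\begin{proof}
A countable ring has a positive measure \(\sum_n2^{-n}\delta_{x_n}\), where \(\delta_{x_n}\) is a unit mass at a point of its \(n\)th non-empty event. By rescaling this measure on each atom of a finite subring, we can extend any positive measure on that subring. Lemma \ref{lem:finite} then gives (i). It also gives (ii) for finite \(\cF\), because the image is compact and dense.

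In general, fix \(Q\in\RPD(\cA)\). For each finite subring \(\cE\subseteq\cF\), consider the points of \(\M^{\cF^+\times\cF^+}\) that satisfy the axioms on \(\cE\) and agree with \(Q\) on \(\cE\cap\cA\). These sets are closed and non-empty, and they shrink as \(\cE\) grows. A point of their intersection extends \(Q\). Finally, \(\RPD(\{\varnothing\})\) is a single point, so \(\RPD(\cF)\) is not empty.
\end{proof}

\subsection{Promoting an Outcome}\label{sec:promote}

Our test cases are built by making one outcome infinitely more likely than everything else, as in lexicographic probability \cite{halpern}.

\begin{definition}
For \(x\in\Omega\) and \(P\in\RPD(\cF)\), the \textit{promotion} of \(x\) over \(P\) is
\[(x\up P)(e,f)=\begin{cases}\delta_x(e)/\delta_x(f)&\text{if }x\in e\cup f,\\ P(e,f)&\text{otherwise.}\end{cases}\]
\end{definition}

This is again in \(\RPD(\cF)\). On any finite subring we can write \(P=\lim[\mu_n]\) with the \(\mu_n\) scaled to tend to zero, and there \(x\up P=\lim[\delta_x+\mu_n]\).

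The value of \(x_1\up(x_2\up\cdots(x_n\up P))\) at \((e,f)\) is decided by the first \(x_i\) that lies in \(e\cup f\), and by \(P\) if there is none. We drop the parentheses. Call two outcomes \textit{twins} for a subring \(\cA\) if they belong to the same members of \(\cA\). The restriction to \(\cA\) is unchanged by any of the following edits to the list:
\begin{itemize}
\item replacing an outcome by a twin,
\item deleting an outcome that comes after a twin,
\item deleting an outcome that lies in no member of \(\cA\).
\end{itemize}

\section{Coordinates for Relative Probability Functions}

At the outcome level the cube can be written down. We introduce the outcomes one at a time and record, for each, its average chance against those that came before. This is a triangular variant of the map of Mat\'u\v{s} \cite{matus}, who sums over all the other outcomes.

\begin{theorem}\label{thm:coordinates}
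Identify \(\Omega\) with an ordinal \(\gamma\), where \(1\le\gamma\le\omega_1\). For each \(0<\alpha<\gamma\), fix positive numbers \(c_{\alpha\beta}\), \(\beta<\alpha\), with sum \(1\). Then the coordinates
\[t_\alpha(P)=\sum_{\beta<\alpha}c_{\alpha\beta}\,\theta(P(\alpha,\beta))\]
define a homeomorphism from \(\RPF(\Omega)\) onto \([0,1]^{\Omega\setminus\{0\}}\).
\end{theorem}

\begin{proof}
The numbers \(c_{\alpha\beta}\) exist because \(\alpha\) is countable. Each \(t_\alpha\) is continuous by uniform convergence. We claim that \(P\mapsto(P|\alpha,t_\alpha(P))\) is a bijection from \(\RPF(\alpha+1)\) to \(\RPF(\alpha)\times[0,1]\).

Injective: Let \(P\) and \(P'\) have the same restriction \(Q\). Suppose that \(P(\alpha,\beta)<P'(\alpha,\beta)\) and \(P(\alpha,\beta')>P'(\alpha,\beta')\) for some \(\beta,\beta'<\alpha\). Then
\[P(\beta,\alpha)\cdot P(\alpha,\beta')>P'(\beta,\alpha)\cdot P'(\alpha,\beta').\]
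Neither side is a wildcard, since the factors on the left are positive and those on the right are finite. But composition makes both sides equal to \(Q(\beta,\beta')\). So one of \(P(\alpha,\cdot)\) and \(P'(\alpha,\cdot)\) is at least the other everywhere, and \(t_\alpha(P)=t_\alpha(P')\) forces \(P=P'\).

Surjective: Take positive weights \(w\) on \(\alpha\) and give the new outcome weight \(s\). As \(s\) runs through \((0,\infty)\), the value of \(t_\alpha\) runs through \((0,1)\). So the image is dense by lemma \ref{lem:finite}, and it is compact.

By transfinite recursion, taking unions at limit ordinals, each choice of the coordinates \(t_\alpha\) comes from exactly one \(P\). A continuous bijection between compact Hausdorff spaces is a homeomorphism.
\end{proof}

\section{From Outcomes to Rings of Events}

A single new event can cut through infinitely many old ones, so it cannot be described by one new coordinate. We need a condition on how the old events sit among the new.

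\subsection{Relatively Complete Subrings}

\begin{definition}
A subring \(\cA\subseteq\cB\) is \textit{relatively complete} if every \(e\in\cB\) contains a largest member of \(\cA\). We denote that member by \(e_-\).
\end{definition}

\begin{definition}\label{def:filtration}
A \textit{filtration} of \(\cF\) is a non-decreasing chain \((\cF_\alpha)_{\alpha<\omega_1}\) of countable, relatively complete subrings with union \(\cF\), such that \(\cF_\lambda=\bigcup_{\alpha<\lambda}\cF_\alpha\) at each limit ordinal \(\lambda\).
\end{definition}

Finite subrings are always relatively complete, so we may assume that \(\cF_0=\{\varnothing\}\). Every countable ring has a filtration, and a ring with a filtration has at most \(\aleph_1\) members.

Our first task is to show that restriction to a relatively complete subring is an open map.

\begin{lemma}\label{lem:finitelift}
Let \(\cA_0\subseteq\cE\) be finite rings and let \(N\) be a neighborhood of \(P\in\RPD(\cE)\). There is an open neighborhood \(V\) of \(P|\cA_0\) such that every positive measure \(\nu\) on \(\cA_0\) with \([\nu]\in V\) extends to a positive measure \(\mu\) on \(\cE\) with \([\mu]\in N\).
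\end{lemma}

\begin{proof}
It is enough to show that if \([\nu_n]\to P|\cA_0\), then there are extensions with \([\mu_n]\to P\). Start with a list of the atoms of \(\cA_0\), weighted by \(w_n=\nu_n\). We add the remaining atoms \(h\) of \(\cE\) one at a time, keeping \(w_n(g)/w_n(g')\to P(g,g')\) for all listed \(g\) and \(g'\).

If \(0<P(h,g)<\infty\) for some listed \(g\), put \(w_n(h)=P(h,g)w_n(g)\). Composition gives the required limits. Otherwise, let \(l_n\) be the largest weight of a listed \(g\) with \(P(h,g)=\infty\), and let \(u_n\) be the smallest weight of a listed \(g\) with \(P(h,g)=0\). If both exist, composition gives \(u_n/l_n\to\infty\), and we put \(w_n(h)=\sqrt{l_nu_n}\). If only one exists we use \(nl_n\) or \(u_n/n\), and if the list is empty we use \(1\).

At the end, for each atom \(g\) of \(\cA_0\), summing over the atoms \(h\) of \(\cE\) inside \(g\) gives
\[\frac{\sum_{h\subseteq g}w_n(h)}{\nu_n(g)}\longrightarrow\sum_{h\subseteq g}P(h,g)=1.\]
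Divide the weights of those atoms by this quotient. The resulting measures \(\mu_n\) extend \(\nu_n\), and \([\mu_n]\to P\) by lemma \ref{lem:finite}.
\end{proof}

\begin{lemma}\label{lem:glue}
Let \(\cA\) be relatively complete in \(\cB\). Every finite subring of \(\cB\) lies in a finite subring \(\cE\) with the following property. If positive measures \(\mu\) on \(\cE\) and \(\nu\) on \(\cA\) agree on \(\cE\cap\cA\), then some \(P\in\RPD(\cB)\) extends both \([\mu]\) and \([\nu]\).
\end{lemma}

\begin{proof}
Let \(h_1,\dots,h_m\) be the atoms of the given subring and let \(v\) be their union. Choose \(u\in\cA\) that contains \(v_-\) and also every \(h_i\) that is contained in some member of \(\cA\). Put \(h_0=u\setminus v\). Let \(\cG\subseteq\cA\) be generated by \(u\) and the sets \((u\setminus h_i)_-\) for \(0\le i\le m\). Let \(\cE\) be generated by \(\cG\) and the \(h_i\). Its atoms are the non-empty sets of the form \(h_i\setminus u\) or \(g\cap h_i\), where \(g\) is an atom of \(\cG\). We have two facts.

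\begin{enumerate}[(a)]
\item If an atom \(g\) of \(\cG\) meets \(h_i\), then so does every non-empty \(a\in\cA\) inside \(g\). Otherwise \(a\subseteq(u\setminus h_i)_-\), and this would force \(g\subseteq(u\setminus h_i)_-\).
\item A non-empty \(h_i\setminus u\) is contained in no member of \(\cA\), and a non-empty \(a\in\cA\) disjoint from \(u\) is not contained in \(v\). Both follow from the choice of \(u\).
\end{enumerate}

Take any finite ring \(\cA_1\) with \(\cG\subseteq\cA_1\subseteq\cA\). We define a positive measure on the ring generated by \(\cA_1\) and \(\cE\).

Inside \(u\), fact (a) shows that the atoms of this ring are the sets \(a\cap h_i\), where \(a\) is an atom of \(\cA_1\) inside an atom \(g\) of \(\cG\) that meets \(h_i\). Give such a set the mass \(\nu(a)\mu(g\cap h_i)/\mu(g)\). Summing over \(i\) gives \(\nu(a)\). Summing over \(a\) gives \(\mu(g\cap h_i)\), since \(\nu(g)=\mu(g)\).

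Outside \(u\), fact (b) shows that each atom of \(\cA_1\) or of \(\cE\) has a non-empty part that the other ring does not cover. Give a small positive mass to each non-empty intersection of an atom of \(\cA_1\) with an atom of \(\cE\). Then put the rest of each atom's mass on its uncovered part.

This measure extends \(\mu\) and \(\nu|\cA_1\). By lemma \ref{lem:extend}, some \(P\in\RPD(\cB)\) extends \([\mu]\) and \([\nu]|\cA_1\). Letting \(\cA_1\) grow and using compactness finishes the proof.
\end{proof}

\begin{lemma}\label{lem:open}
Let \(\cA\) be relatively complete in a countable ring \(\cB\), and let \(\pi:\RPD(\cB)\to\RPD(\cA)\) be the restriction.
\begin{enumerate}[(i)]
\item The map \(\pi\) is open.
\item If \(\{\varnothing\}\ne\cA\ne\cB\), then there are \(e,f\in\cB^+\) such that, for each \(0<r<\infty\), every \(Q\in\RPD(\cA)\) has an extension \(P\) with \(P(e,f)=r\).
\end{enumerate}
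\end{lemma}

\begin{proof}
For (i), any neighborhood of \(P\) contains a set \(U=\{R:R|\cE\in N\}\), where \(\cE\) is as in lemma \ref{lem:glue} and \(N\) is a closed neighborhood of \(P|\cE\). Take \(V\) from lemma \ref{lem:finitelift} with \(\cA_0=\cE\cap\cA\). Then \(W=\{Q:Q|\cA_0\in V\}\) is an open neighborhood of \(\pi P\). By the two lemmas, every positive measure in \(W\) lies in \(\pi(U)\). These measures are dense in \(W\) and \(\pi(U)\) is compact, so \(W\subseteq\pi(U)\).

For (ii), take \(\cE\) as in lemma \ref{lem:glue}, containing a non-empty member of \(\cA\) and an event outside \(\cA\). Some atom \(e\) of \(\cE\) is not in \(\cA\). If \(e\) lies inside an atom of \(\cE\cap\cA\), let \(f\) be another atom of \(\cE\) inside the same one. Otherwise let \(f\) be any other atom of \(\cE\). In both cases, every positive measure on \(\cE\cap\cA\) extends to a positive measure on \(\cE\) with \(\mu(e)/\mu(f)=r\). So the image of the compact set \(\{P:P(e,f)=r\}\) contains every positive measure on \(\cA\), and it must be all of \(\RPD(\cA)\).
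\end{proof}

\subsection{Mixtures and Lifts}

On a countable ring, list the pairs of non-empty events as \((e_k,f_k)\) for \(k\ge1\). The topology is given by the metric
\[d(P,P')=\max_k2^{-k}\,\big|\theta(P(e_k,f_k))-\theta(P'(e_k,f_k))\big|,\]
which is always less than \(1\). Although general distributions do not mix continuously, positive measures do. If \(\mu\) is a convex combination of positive measures \(\mu_1,\dots,\mu_m\), then \(\mu(e)/\mu(f)\) lies between the least and the greatest of the ratios \(\mu_i(e)/\mu_i(f)\). So for every \(P\),
\begin{equation}\label{eq:mix}
d([\mu],P)\le\max_i d([\mu_i],P).
\end{equation}

This is enough convexity to run the successive approximation from Michael's selection theorem \cite{michael}. In Shchepin's terminology, the conclusion is that \(\pi\) is \textit{soft}.

\begin{theorem}\label{thm:lift}
Let \(\cA\), \(\cB\) and \(\pi\) be as in lemma \ref{lem:open}. Let \(Z\) be a compact Hausdorff space and \(Z_0\subseteq Z\) a closed set. Suppose that \(Q:Z\to\RPD(\cA)\) and \(R:Z_0\to\RPD(\cB)\) are continuous, with \(\pi R=Q\) on \(Z_0\). Then \(R\) extends to a continuous \(F:Z\to\RPD(\cB)\) with \(\pi F=Q\).
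\end{theorem}

\begin{proof}
For each \(\epsilon>0\) there is an \(\eta>0\) such that the image of the open \(\epsilon\)-ball around any \(P\) contains the open \(\eta\)-ball around \(\pi P\). If not, a sequence of counterexamples would accumulate at some \(P\) whose \(\epsilon/2\)-ball does not map onto a neighborhood of \(\pi P\), against lemma \ref{lem:open}. Choose such an \(\eta_n\le2^{-n}\) for \(\epsilon=2^{-n}\). Since \(\pi\) is onto, we can take \(\eta_0=1\).

We construct continuous maps \(F_n:Z\to\RPD(\cB)\) with
\[d(\pi F_n(z),Q(z))<\eta_n\ \text{ on }Z,\qquad d(F_n(z),R(z))<2^{-n}\ \text{ on }Z_0,\]
and with \(d(F_{n+1}(z),F_n(z))<2^{-n}\) on \(Z\). Any constant map serves as \(F_0\).

Given \(F_n\) and \(z\in Z\), there is a point of \(\pi^{-1}(Q(z))\) at distance less than \(2^{-n}\) from \(F_n(z)\). For \(z\in Z_0\) we take this point to be \(R(z)\). Approximate it by a positive measure \(\mu_z\), so that
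\begin{align*}
d([\mu_z],F_n(z'))&<2^{-n},\\
d(\pi[\mu_z],Q(z'))&<\eta_{n+1},\\
d([\mu_z],R(z'))&<2^{-n-1}\quad\text{if }z'\in Z_0
\end{align*}
hold at \(z'=z\). They then hold for all \(z'\) in an open neighborhood \(U_z\) of \(z\), which we take to miss \(Z_0\) when \(z\notin Z_0\). Choose a finite subcover \(U_{z_1},\dots,U_{z_m}\) with a subordinate partition of unity \(\varphi_1,\dots,\varphi_m\), and put
\[F_{n+1}(z)=\Big[\sum_i\varphi_i(z)\mu_{z_i}\Big].\]
This map is continuous. Inequality \eqref{eq:mix}, applied on \(\cB\) and on \(\cA\) to the indices with \(\varphi_i(z)>0\), gives all three required bounds. The \(F_n\) converge uniformly, and their limit is the required \(F\).
\end{proof}

\subsection{Recognizing the Cube}

We use two published characterizations. The \textit{weight} of a space is the least size of a basis, and the \textit{character} of a point is the least size of a neighborhood basis at that point.

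\begin{theorem}[Toru\'nczyk \cite{torunczyk}]\label{thm:tor}
Let \(X\) be a compact metric absolute retract. Suppose that for each \(\epsilon>0\) there are two continuous maps \(X\to X\) with disjoint images, each moving every point by less than \(\epsilon\). Then \(X\) is homeomorphic to \([0,1]^{\aleph_0}\).
\end{theorem}

\begin{theorem}[Shchepin \cite{shchepin}; see {\cite[Theorem 7.2.9]{chigogidze}}]\label{thm:shchepin}
An absolute retract of weight \(\aleph_1\) in which every point has character \(\aleph_1\) is homeomorphic to \([0,1]^{\aleph_1}\).
\end{theorem}

\begin{theorem}\label{thm:cube}
If \(\cF\) is infinite and has a filtration, then \(\RPD(\cF)\) is homeomorphic to \([0,1]^{|\cF|}\).
\end{theorem}

\begin{proof}
Let \(X=\RPD(\cF)\) lie in a compact Hausdorff space \(Z\). We define continuous maps \(r_\alpha:Z\to\RPD(\cF_\alpha)\) that are compatible under restriction and satisfy \(r_\alpha(P)=P|\cF_\alpha\) for \(P\in X\). The map \(r_0\) is constant. Theorem \ref{thm:lift} gives \(r_{\alpha+1}\) from \(r_\alpha\). At a limit ordinal we take the pointwise union of the earlier maps, which is continuous in each coordinate. The union over all \(\alpha<\omega_1\) retracts \(Z\) onto \(X\). So \(X\) is an absolute retract.

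Suppose that \(\cF\) is countable. Given \(n\ge1\), let \(\cA\) be a finite subring containing \(e_k\) and \(f_k\) for \(k\le n\), and take \(e,f\) from lemma \ref{lem:open}(ii). Every \(P\in X\) is at distance less than \(2^{-n}\) from a distribution with value \(1\) at \((e,f)\). It is therefore at distance less than \(2^{-n}\) from some \([\mu]\) with \(\mu(e)<2\mu(f)\). Finitely many open \(2^{-n}\)-balls around such measures cover \(X\). Mix the measures by a subordinate partition of unity. By \eqref{eq:mix}, the resulting map \(X\to X\) moves every point by less than \(2^{-n}\), and its image lies in \(\{P:P(e,f)<2\}\). Starting from the value \(3\) gives a second such map with image in \(\{P:P(e,f)>2\}\). Theorem \ref{thm:tor} applies.

Now suppose that \(|\cF|=\aleph_1\), so that \(X\) has weight at most \(\aleph_1\). Countably many basic neighborhoods of a point \(P\) involve only the events of some \(\cF_\alpha\ne\{\varnothing\}\). Choose \(\beta>\alpha\) with \(\cF_\beta\ne\cF_\alpha\). By lemmas \ref{lem:open}(ii) and \ref{lem:extend}, some other point of \(X\) agrees with \(P\) on \(\cF_\alpha\), and it lies in all of these neighborhoods. So no point has countable character, and theorem \ref{thm:shchepin} applies.
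\end{proof}

\section{Where the Cube Fails}

A continuous deformation can consult only finitely many events when it sets the odds of one pair to a given accuracy. Among \(\aleph_2\) events we will find three such that the odds of each pair are set almost independently of the third. This resembles Arrow's independence of irrelevant alternatives \cite{arrow}. As in Arrow's theorem, transitivity then makes the rule rigid.

\subsection{Free Triples of Events}

We need a version for rings of Kuratowski's free set theorem \cite{kuratowski}, which Wehrung \cite{wehrung} used to produce obstructions at \(\aleph_2\) in algebra. Our version has to allow for events that overlap.

A ring is a group under symmetric difference, and the \textit{index} of a subring refers to this group. For a ring \(\cR\) and a set \(c\), write \(\cR-c\) for the ring \(\{e\setminus c:e\in\cR\}\).

\begin{lemma}\label{lem:rings}
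Let \(\cA\) and \(\cR\) be rings on \(\Omega\), and let \(c,c_1,c_2\subseteq\Omega\).
\begin{enumerate}[(i)]
\item If \(\cA\) is infinite and \(|\cR|>|\cA|\), then \(\cR\) has two disjoint members that are not in \(\cA\).
\item If \(\cR-(c_1\cap c_2)\) is infinite, then \(\cR-c_1\) or \(\cR-c_2\) has at least its size.
\item If \(c\notin\cA\), then \(\cA\) has a subring \(\cJ\) of index at most \(2\) such that \(c\setminus e\notin\cA\) for all \(e\in\cJ\).
\item If \(\cR-c\) is infinite and \(\cJ\) is a subring of finite index in \(\cR\), then \(|\cJ-c|=|\cR-c|\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), pick \(b\in\cR\setminus\cA\), and then pick \(b'\in\cR\) outside the ring \(\cA'\) generated by \(\cA\) and \(b\). If \(b'\setminus b\notin\cA'\), take \(b\) and \(b'\setminus b\). Otherwise \(b\cap b'\notin\cA'\), hence \(b\setminus b'\notin\cA'\), and we take these two.

For (ii), note that \(e\setminus(c_1\cap c_2)=(e\setminus c_1)\cup(e\setminus c_2)\).

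For (iii), the family \(\{e\in\cA:c\setminus e\in\cA\}\) is closed under intersections and does not contain \(\varnothing\). So it lies in an ultrafilter on \(\Omega\). Let \(\cJ\) consist of the members of \(\cA\) outside this ultrafilter. It is the kernel of a ring homomorphism to \(\{0,1\}\).

Part (iv) holds because \(e\mapsto e\setminus c\) is a group homomorphism.
\end{proof}

\begin{lemma}\label{lem:triple}
Let \(|\cF|\ge\aleph_2\). Suppose that a finite subring \(S(e,f)=S(f,e)\) is given for all \(e,f\in\cF\). Then there are \(a,b,c\in\cF\) with
\[a\setminus(b\cup c)\notin S(b,c),\qquad b\setminus(a\cup c)\notin S(a,c),\qquad c\setminus(a\cup b)\notin S(a,b).\]
\end{lemma}

\begin{proof}
The numerals refer to lemma \ref{lem:rings}.

Choosing \(c\): Take a subring \(\cB\) of size \(\aleph_1\) that contains \(S(e,f)\) for all \(e,f\in\cB\). By (i), there are two disjoint events of \(\cF\) outside \(\cB\). By (ii), one of them, say \(c\), leaves \(\cB-c\) uncountable. By (iii) and (iv), there is a subring \(\cJ\subseteq\cB\) such that \(\cJ-c\) is uncountable and \(c\setminus e\notin\cB\) for all \(e\in\cJ\).

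Choosing \(b\): Take a countable subring \(\cR\subseteq\cJ\) with \(\cR-c\) infinite. Let \(\cA\) be a countable ring that contains \(\cR\) and every \(S(e,c)\) with \(e\in\cR\). By (i) applied to \(\cJ-c\), there are \(b_1,b_2\in\cJ\) such that \(b_1\setminus c\) and \(b_2\setminus c\) are disjoint and outside \(\cA\). Since \((b_1\cup c)\cap(b_2\cup c)=c\), part (ii) shows that one of the \(b_i\), say \(b\), leaves \(\cR-(b\cup c)\) infinite.

Choosing \(a\): Apply (iii) to \(\cA\) and \(b\setminus c\) to get a subring \(\cJ'\). The ring \(\cR\cap\cJ'\) has index at most \(2\) in \(\cR\), so \((\cR\cap\cJ')-(b\cup c)\) is infinite by (iv). Pick \(a\in\cR\cap\cJ'\) with \(a\setminus(b\cup c)\) outside the finite ring \(S(b,c)\).

Because \(a\in\cJ'\), the set \(b\setminus(a\cup c)\) is outside \(\cA\supseteq S(a,c)\). Because \(a\cup b\in\cJ\), the set \(c\setminus(a\cup b)\) is outside \(\cB\supseteq S(a,b)\).
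\end{proof}

\subsection{Contractions}

\begin{theorem}\label{thm:nocontract}
If \(|\cF|\ge\aleph_2\), then \(\RPD(\cF)\) is not contractible.
\end{theorem}

\begin{proof}
Suppose that \(H_t\), \(0\le t\le1\), is a homotopy from the identity to a constant map. By lemma \ref{lem:depend}, each pair of non-empty events lies in a finite subring \(S(e,f)=S(f,e)\) such that
\begin{equation}\label{eq:indep}
\big|\theta(H_t(P)(e,f))-\theta(H_t(P')(e,f))\big|<\tfrac1{10}
\end{equation}
for all \(t\) whenever \(P\) and \(P'\) agree on \(S(e,f)\). If \(e\) or \(f\) is empty, put \(S(e,f)=\{\varnothing\}\). Take \(a,b,c\) from lemma \ref{lem:triple}. They are distinct and non-empty, since none of the three differences there is empty.

The set \(a'=a\setminus(b\cup c)\) is not a union of atoms of \(S(b,c)\). So either some \(x_a\in a'\) lies in no member of \(S(b,c)\), or some atom of \(S(b,c)\) contains both a point \(x_a\in a'\) and a point \(y_a\notin a'\). In the second case the atom misses \(b\cup c\), so \(y_a\notin a\cup b\cup c\). Choose \(x_b,y_b\) and \(x_c,y_c\) in the same way.

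Fix \(P_*\in\RPD(\cF)\). For each of the six orderings \(\sigma=(\sigma_1,\sigma_2,\sigma_3)\) of \(a,b,c\), put
\[P_\sigma=y_a\up y_b\up y_c\up x_{\sigma_1}\up x_{\sigma_2}\up x_{\sigma_3}\up P_*,\]
leaving out any \(y\) that was not defined. Whenever \(\{e,f,g\}=\{a,b,c\}\), the following hold.

\begin{enumerate}[(a)]
\item If \(e\) precedes \(f\) in \(\sigma\), then \(P_\sigma(e,f)=\infty\). This is because the first listed outcome in \(e\cup f\) is \(x_e\), which is not in \(f\).
\item If \(\sigma\) and \(\tau\) put \(e\) and \(f\) in the same order, then \(P_\sigma\) and \(P_\tau\) agree on \(S(e,f)\). This is because section \ref{sec:promote} lets us delete \(x_g\) from both lists on that subring.
\end{enumerate}

Now define the continuous function
\[m(t)=\min\big\{\theta(H_t(P_\sigma)(e,f)):\sigma\text{ is an ordering and }e\text{ precedes }f\text{ in }\sigma\big\}.\]
By (a), \(m(0)=1\). Since \(H_1\) is constant and \(\theta(x)+\theta(x^{-1})=1\), we have \(m(1)\le\frac12\). So \(m(t)=\frac23\) for some \(t\). Say the minimum is attained at \(\sigma\) and \((e,f)\).

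Let \(g\) be the third event and let \(\tau=(e,g,f)\). Since \(\theta(2)=\frac23\), both \(H_t(P_\tau)(e,g)\) and \(H_t(P_\tau)(g,f)\) are at least \(2\). Composition gives \(H_t(P_\tau)(e,f)\ge4\). Therefore
\[\theta(H_t(P_\tau)(e,f))-\theta(H_t(P_\sigma)(e,f))\ge\tfrac45-\tfrac23=\tfrac2{15}>\tfrac1{10}.\]
By (b), this contradicts \eqref{eq:indep}.
\end{proof}

\subsection{Retractions}

Below \(\aleph_2\), the remaining obstruction is a failure of relative completeness. The closing-off step in the next proof is standard in the theory of inverse spectra \cite{chigogidze}.

\begin{theorem}\label{thm:necessary}
If \(\RPD(\cF)\) is an absolute retract, then \(\cF\) has a filtration.
\end{theorem}

\begin{proof}
An absolute retract is contractible, so \(|\cF|\le\aleph_1\) by theorem \ref{thm:nocontract}. Let \(r\) retract \(\M^{\cF^+\times\cF^+}\) onto \(\RPD(\cF)\). Call a subring \(\cA\) \textit{admissible} if \(r(p)|\cA\) depends only on the values of \(p\) on \(\cA^+\times\cA^+\).

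By lemma \ref{lem:depend}, each coordinate of \(r\) depends on countably many coordinates. Closing off in countably many steps therefore places any countable set of events in a countable admissible subring. The union of a chain of admissible subrings is admissible. So \(\cF\) is the union of a chain of countable admissible subrings, indexed by \(\omega_1\), with unions at limits. It remains to show that an admissible \(\cA\) is relatively complete.

Suppose that \(b\in\cF\) contains no largest member of \(\cA\). Then it contains a non-empty \(g\in\cA\). By lemma \ref{lem:depend}, there is a finite subring \(\cE\) containing \(g\) such that
\begin{equation}\label{eq:retract}
\big|\theta(r(p)(b,g))-\theta(r(p')(b,g))\big|<\tfrac12
\end{equation}
whenever \(p\) and \(p'\) agree on \(\cE^+\times\cE^+\). Put \(\cA_0=\cE\cap\cA\), and let \(a_0\supseteq g\) be the largest member of \(\cA_0\) inside \(b\). By our assumption on \(b\), there is a non-empty \(a\in\cA\) inside \(b\setminus a_0\). Pick \(x\in a\), \(z\in g\) and \(P_*\in\RPD(\cF)\), and put \(P'=x\up z\up P_*\). Then \(P'(a,g)=\infty\).

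If \(x\) lies in no member of \(\cA_0\), put \(P=z\up P_*\). Otherwise the atom of \(\cA_0\) containing \(x\) is not inside \(a_0\), so it contains some \(y\notin b\), and we put \(P=y\up z\up P_*\). In both cases \(P(b,g)=1\), and \(P\) agrees with \(P'\) on \(\cA_0\).

Let \(p\) equal \(P'\) on \(\cA^+\times\cA^+\) and equal \(P\) elsewhere. Then \(p\) agrees with \(P\) on \(\cE^+\times\cE^+\). Since \(r(P)=P\), inequality \eqref{eq:retract} gives \(r(p)(b,g)<\infty\). On the other hand, admissibility gives \(r(p)|\cA=r(P')|\cA=P'|\cA\). Hence \(r(p)(b,g)\ge r(p)(a,g)=\infty\), a contradiction.
\end{proof}

\subsection{Example: A Fair Lottery}

A \textit{fair lottery} is a distribution on all subsets of \(\N\) with \(P(\{j\},\{k\})=1\) for all \(j\) and \(k\). One exists by lemma \ref{lem:extend}, applied to counting measure on \(\Fin(\N)\). We show that it cannot be deformed into an ordinary distribution of full support, using the following classical fact.

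\begin{theorem}[Nikodym; see {\cite[III.7]{dunford}}]\label{thm:nikodym}
If a sequence of countably additive probability measures on a \(\sigma\)-algebra converges on every event, then its limit is countably additive.
\end{theorem}

\begin{theorem}\label{thm:lottery}
No path in \(\RPD(2^{\N})\) joins a fair lottery to a positive measure. Consequently, \(\RPD(\cF)\) is not path-connected for any infinite \(\sigma\)-algebra \(\cF\).
\end{theorem}

\begin{proof}
Suppose that \(P_t\), \(0\le t\le1\), is a path from a fair lottery \(P_0\) to \(P_1=[\mu]\). For an infinite \(C\subseteq\N\), write \(C_{>m}\) for its members above \(m\). Call \(C\) \textit{heavy} at \((t,k)\) if \(P_t(D,\{k\})=\infty\) for every infinite \(D\subseteq C\). Call it \textit{light} at \((t,k)\) if \(P_t(C_{>m},\{k\})\to0\) as \(m\to\infty\). Each property passes from \(C\) to any infinite \(C'\) with \(C'\setminus C\) finite.

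An infinite set that is not heavy at \((t,k)\) has a light subset. To see this, start with an infinite subset \(D_0\) for which \(P_t(D_0,\{k\})<\infty\). Split \(D_n\) into two infinite parts and let \(D_{n+1}\) be one with at most half the value. An increasing sequence with its \(n\)th term in \(D_n\) is then light.

Treat the countably many pairs \((t,k)\) with \(t\) rational in turn, passing to a heavy or light subset each time, and take a diagonal sequence. This gives one infinite set \(C\) that is heavy or light at every such pair.

Let \(T\) be the set of \(t\in[0,1]\) such that \(C\) is heavy at \((t,k)\) for all \(k\in C\). It is closed, it contains \(0\), and it does not contain \(1\). Let \(s=\max T\) and take rationals \(t_n\in(s,1]\) tending to \(s\). For each \(n\) there is a \(k_n\in C\) such that \(C\) is light at \((t_n,k_n)\). So
\[P_{t_n}(C_{>m},C)\le P_{t_n}(C_{>m},\{k_n\})\longrightarrow0\qquad\text{as }m\to\infty,\]
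and \(P_{t_n}(\cdot,C)\) is a countably additive probability on the subsets of \(C\). These probabilities converge on every subset to \(P_s(\cdot,C)\). The limit gives \(1\) to \(C\) and, since \(s\in T\), gives \(0\) to every singleton. This contradicts theorem \ref{thm:nikodym}.

An infinite \(\sigma\)-algebra contains infinitely many disjoint non-empty events, and hence a subring isomorphic to \(2^{\N}\). By lemma \ref{lem:extend}, \(\RPD(\cF)\) maps continuously onto \(\RPD(2^{\N})\), so it is not path-connected either.
\end{proof}

\section{Classification of Relative Probability Spaces}

We can now state the main result.

\begin{theorem}\label{thm:main}
For any ring of events \(\cF\ne\{\varnothing\}\), the following are equivalent:
\begin{enumerate}[(i)]
\item \(\RPD(\cF)\) is a cube.
\item \(\RPD(\cF)\) is an absolute retract.
\item \(\cF\) has a filtration, in the sense of definition \ref{def:filtration}.
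\end{enumerate}
When these hold, the cube is \([0,1]^{K-1}\) if \(\cF\) is finite with \(K\) atoms, and \([0,1]^{|\cF|}\) if \(\cF\) is infinite. If \(|\cF|\ge\aleph_2\), then \(\RPD(\cF)\) is not contractible. If \(\cF\) is an infinite \(\sigma\)-algebra, then \(\RPD(\cF)\) is not path-connected.
\end{theorem}

\begin{proof}
Every cube is an absolute retract, and (ii) implies (iii) by theorem \ref{thm:necessary}. Given (iii), the cube is identified by theorem \ref{thm:cube} for infinite \(\cF\), and by lemma \ref{lem:finite} and theorem \ref{thm:coordinates} for finite \(\cF\). The last two statements are theorems \ref{thm:nocontract} and \ref{thm:lottery}.
\end{proof}

For algebras, condition (iii) has a standard name. A Boolean algebra is \textit{projective} if it is a retract of a free one. By the characterization of Haydon, Koppelberg and Shchepin \cite{koppelberg}, an algebra of size at most \(\aleph_1\) is projective exactly when it has a filtration; see also \cite[Theorem 2.10]{kania}. So an algebra of events gives a cube if and only if it is projective and has at most \(\aleph_1\) members.

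At the outcome level, where Sklar's theorem was stated, the answer depends on size alone.

\begin{corollary}
For infinite \(\Omega\), the space \(\RPF(\Omega)\) is homeomorphic to \([0,1]^{|\Omega|}\) if \(|\Omega|\le\aleph_1\), and it is not contractible otherwise. In particular, \(\RPF(\mathbb{R})\) is contractible if and only if the continuum hypothesis holds.
\end{corollary}

\begin{proof}
The first case is theorem \ref{thm:coordinates}. For the second, apply theorem \ref{thm:nocontract} to \(\Fin(\Omega)\) and use lemma \ref{lem:finite}(iii).
\end{proof}

\begin{example}
Toss an infinite number \(\kappa\) of coins, and let \(\cF\) be the algebra of events that depend on finitely many of them. The events that use only a given set of coins form a relatively complete subring. So \(\RPD(\cF)\) is \([0,1]^\kappa\) for \(\kappa=\aleph_0\) and \(\kappa=\aleph_1\). It is not contractible for any larger \(\kappa\).
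\end{example}

\begin{example}
For events, size does not settle the matter. Let \(\cF\) consist of the finite and cofinite subsets of a set \(\Omega\) of size \(\aleph_1\). Some stage \(\cA\) of any filtration would contain \(\Omega\) and infinitely many singletons. Take \(x\) outside all finite members of \(\cA\). The members of \(\cA\) inside \(\Omega\setminus\{x\}\) are exactly the finite ones, and none of them is largest. So \(\RPD(\cF)\) is not a cube, although \(\RPF(\Omega)\) is.
\end{example}

\section{Future Work}

\subsection{Contractibility Without a Filtration}

Theorem \ref{thm:main} decides for every ring whether the space is a cube. It does not decide contractibility for every ring of size \(\aleph_1\) that lacks a filtration. We do not know the answer for the finite and cofinite sets of the last example.

\subsection{Path Components}

Every \(\RPD(\cF)\) is connected, being the inverse limit of the cubes that belong to its finite subrings. Theorem \ref{thm:lottery} finds two path components of \(\RPD(2^{\N})\). A full description would say which finitely additive beliefs can be reached from one another by gradual revision.

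\section{Conclusion}

The compactness of relative probability space holds for any collection of outcomes or events, but its description as a cube has an exact range. For outcomes, that range ends at \(\aleph_1\). For events, it consists of the rings with a filtration. From \(\aleph_2\) on, the composition axiom prevents any contraction of the space, and on an infinite \(\sigma\)-algebra some distributions cannot be joined by a path.

\end{document}
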